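# What a GAN Learns from an Overfitted Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the generator of a least-squares GAN optimizes when its infinite-width discriminator is trained to optimality on a large finite sample. Such a discriminator interpolates the labels and does not approach the population optimum. We prove that, in dimension $d\ge3$, the generator's gradient nevertheless converges, and we compute its limit for ReLU discriminators of any depth. The limit differs from the population gradient by a term that attracts samples to regions of high density. As a result, the data distribution is in general not an equilibrium, even with infinitely many samples. We identify the loss that replaces the classical $\chi^2$ divergence. Its minimizer is an explicit sharpening of the target that gives zero mass to sufficiently sparse regions. Under a connectivity condition, we prove global convergence to this minimizer for a non-interacting generator, including when it is trained on a fixed dataset.

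## 1. Introduction

Classical analyses of Generative Adversarial Networks (GANs; Goodfellow et al., 2014) replace the discriminator by its population optimum. They conclude that the generator minimizes a divergence to the data. A large network trained on finitely many samples behaves differently: it fits all the labels, and the empirical divergence becomes constant (Arjovsky & Bottou, 2017; Arora et al., 2017).

Franceschi et al. (2022) observed that the generator can still learn, because alternating optimization only uses the spatial gradient of the discriminator. They described this gradient through the Neural Tangent Kernel (NTK; Jacot et al., 2018) and found the generator's implicit loss for integral probability metrics. For the least-squares GAN (LSGAN; Mao et al., 2017), they showed that the fully trained discriminator is a kernel interpolant, and asked which loss the generator then minimizes.

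We answer this question in the large-sample limit. Let $\alpha$ and $\beta$ be the generated and target densities, $\gamma=(\alpha+\beta)/2$, and let $\rho=(\beta-\alpha)/(\beta+\alpha)$ be the population optimum. We prove that the gradient of a fully trained ReLU discriminator, averaged over generated samples, converges to
$$
V=\nabla\rho+\frac{1+\rho}{2d}\,\nabla\log\frac{\gamma}{\mu}.
$$
Here $\mu$ depends only on the architecture and the domain, and it is constant for normalized inputs. The first term shows that the population signal survives interpolation. The second is a bias that does not vanish with the sample size.

This field decreases the loss
$$
\mathscr C(\alpha)=\mathrm{KL}\Big(\frac{\alpha+\beta}{2}\,\Big\|\,\tilde\beta\Big),\qquad \tilde\beta\propto\beta\,(\beta/\mu)^{1/(2d-1)}.
$$
Its minimizer vanishes wherever the local spacing of the data is at least nine times its median, in every dimension $d\ge3$. Discriminator overfitting is therefore enough to cause mode dropping, even for an unrestricted generator at the global minimum of its loss.

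## 2. Related Work

**GANs with kernel discriminators.** For integral probability metrics, the framework of Franceschi et al. (2022) leads to gradient flows of the maximum mean discrepancy. Their convergence is studied by Arbel et al. (2019), Chizat et al. (2026) and Rosenzweig et al. (2026). Becker et al. (2022) exhibit bad local equilibria for kernel discriminators. In these models the target itself remains an equilibrium. Asokan & Seelamantula (2023) express gradient-regularized LSGAN discriminators as polyharmonic interpolants. We know of no earlier limit theorem for the gradient that an interpolating discriminator gives to the generator.

**Overfitting in kernel regression.** In fixed dimension, minimum-norm interpolation of noisy labels is inconsistent for Laplace kernels, Sobolev kernels and ReLU NTKs (Rakhlin & Zhai, 2019; Buchholz, 2022; Haas et al., 2023). These results bound the test error from below. We need the exact limit of another quantity, the gradient of the interpolant at its own training points.

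**Tools.** The Sobolev nature of ReLU NTKs on the sphere is due to Bietti & Bach (2021) and Chen & Xu (2021). Our proof uses sampling inequalities (Arcangéli et al., 2007; Fuselier & Wright, 2012) and the principle that they force Lagrange functions to decay (Hangelbroek et al., 2010). It also uses leave-one-out kriging formulas (Dubrule, 1983), a form of the screening effect (Stein, 2002), and local Poisson approximation (Penrose & Yukich, 2003). The logarithm of the density appears for the same reason as in the entropy estimator of Kozachenko & Leonenko (1987).

## 3. The Fully Trained Discriminator

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected $d$-dimensional manifold without boundary. Densities, gradients and divergences refer to its induced metric. Bounded Euclidean domains are included, since such a domain lies in a flat part of a closed hypersurface in one more dimension.

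**Assumption 1 (Samples).** The densities $\alpha,\beta$ are bounded on $\mathcal M$. On an open set $U$, they are smooth and $\beta>0$. The pairs $(x_i,\ell_i)_{i\le N}$ are i.i.d. With probability $p\in(0,1)$, $\ell_i=-1$ and $x_i\sim\alpha$. With probability $q=1-p$, $\ell_i=1$ and $x_i\sim\beta$.

We write $X=\{x_i\}$, $\gamma=p\alpha+q\beta$ and $\rho=(q\beta-p\alpha)/\gamma$, so that $\rho(x_i)=\mathbb E[\ell_i\mid x_i]$.

An LSGAN discriminator with positive definite NTK $k$, initialized at zero, converges during training to the interpolant
$$
f=k(\cdot,X)\,k(X,X)^{-1}\ell
$$
(Franceschi et al., 2022, Section 5.2). The generator descends $f^2$ with $f$ held fixed. Since $f=-1$ at a fake sample, that sample is pushed along $2\nabla f(x_i)$. A scalar parameter $\theta$ of a generator $g_\theta$ with values in $\mathcal M$ is therefore updated along $2G_N$, where
$$
G_N=\frac1{pN}\sum_{i=1}^N\psi_i\cdot\nabla f(x_i).\tag{1}
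$$
Here $\psi_i=\partial_\theta g_\theta(z_i)$ for a fake sample $x_i=g_\theta(z_i)$, and $\psi_i=0$ for a real one. We only use the following properties of $\psi_i$.

**Assumption 2 (Generator).** The triples $(x_i,\ell_i,\psi_i)$ are i.i.d. The tangent vectors $\psi_i$ are bounded, and vanish unless $\ell_i=-1$ and $x_i$ lies in a compact set $Q\subset U$. The field $\bar\psi(x)=\mathbb E[\psi_i\mid x_i=x,\ell_i=-1]$ is smooth and supported in $Q$.

When $U=\mathcal M$, this holds for any smooth family of submersions $g_\theta$ from a closed latent manifold carrying a smooth positive density.

It is not apparent that (1) has a limit. The function $f$ changes by $2$ between neighbors at distance of order $N^{-1/d}$, and its gradient is evaluated at the points on which it was trained.

## 4. Large-Sample Analysis of the Generator's Gradient

### 4.1. The Kernel and Its Reference Density

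**Assumption 3 (Kernel).** The kernel $k$ is symmetric and Lipschitz. Its integral operator $K$ is positive and injective on $L^2(\mathcal M)$. It is a classical pseudodifferential operator of order $-2s$ with positive principal symbol, where $s=d/2+\nu$ and $\nu\in\{\frac12,\frac32,\dots\}$.

Matérn kernels of smoothness $\nu$ are the model case. The assumption also covers the networks of interest.

**Proposition 1 (ReLU NTKs).** *The NTK of a fully connected ReLU network with biases and at least one hidden layer satisfies Assumption 3 with $\nu=\frac12$. If $\mathcal M$ lies in a centered sphere, its principal symbol is a constant multiple of $|\xi|^{-d-1}$.*

The ReLU NTK has a conical singularity on the diagonal. There we use the symmetric derivative
$$
\nabla_1k(x,x)=\tfrac12\nabla\big[k(x,x)\big].\tag{2}
$$
Every differentiable symmetric kernel satisfies (2). For the ReLU NTK, (2) is the limit of the gradient averaged over small balls centered at $x$.

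The architecture enters the limit through a single function. Let $a(x,\xi)$ be the principal symbol of $K^{-1}$, and let $\Pi$ be a unit Poisson process on $T_x\mathcal M$. Set
$$
E_x(u)=(2\pi)^{-d}\!\int a(x,\xi)\,|\hat u(\xi)|^2\,d\xi,
$$
$$
\mathrm{cap}_R(x)=\inf\big\{E_x(u):\ u\in H^s,\ \operatorname{supp}u\subset\bar B_R,\ u(0)=1,\ u|_\Pi=0\big\}.
$$

**Definition 1 (Reference density).** With $\kappa=\nu/d$, let
$$
\mu(x)=\exp\Big(-\frac1{2\kappa}\lim_{R\to\infty}\mathbb E\log\mathrm{cap}_R(x)\Big).
$$

Lemma 4 shows that $\mu$ is well defined, smooth and positive. Its normalization plays no role. By Proposition 1, it is constant for a ReLU network of any depth when $\mathcal M$ lies in a centered sphere.

### 4.2. The Limiting Gradient

**Theorem 1 (Gradient of an overfitted discriminator).** *Suppose that Assumptions 1 to 3 hold, $d\ge3$ and $d>2\nu$. Let*
$$
V=\nabla\rho+\kappa\,(1+\rho)\,\nabla\log(\gamma/\mu).\tag{3}
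$$
*Then, as $N\to\infty$,*
$$
\mathbb E\,G_N\to G:=\int\bar\psi\cdot V\,\alpha\,dx,\qquad \operatorname{Var}G_N\le C\,N^{2/d-1}(\log N)^C.
$$

The bias comes from the influence of each sample on its own gradient. Let $f^i$ be the discriminator trained without $x_i$, and let $\sigma_i^2$ be the conditional variance of the kernel given the other points. Then
$$
\nabla f(x_i)=\nabla f^i(x_i)+\big(\ell_i-f^i(x_i)\big)\nabla\log\sigma_i(x_i).
$$
For a fake sample, the mean residual is close to $-(1+\rho)$, while $\sigma_i$ scales like $(N\gamma/\mu)^{-\kappa}$. This suggests (3). The proof must extract this bounded mean from dependent terms whose natural scale is $N^{1/d}$.

**Remark 1 (Dimension).** For ReLU networks, the condition $d\ge3$ is necessary for mean-square convergence. If $d\le2$ and $\alpha\bar\psi\not\equiv0$, then $\mathbb E\,G_N^2=\infty$ for every $N\ge2$ (Appendix A.5).

**Remark 2 (Other losses).** Suppose the trained discriminator interpolates two other finite values, as in the original GAN with two-sided label smoothing. Steps 1 and 2 of Appendix A.5 show that the interpolant of a constant contributes nothing to the limit. The limiting field is thus a constant multiple of (3).

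**Remark 3 (Smoothness).** The bias coefficient is $\nu/d$. Among the kernels covered, it is smallest for those with the regularity of the ReLU NTK. It does not depend on depth, which affects only $\mu$.

### 4.3. Dynamics of the Generator

Let $\theta$ now be a vector of parameters. Suppose that the hypotheses of Theorem 1 hold for each value of $\theta$ and each coordinate, and denote the resulting vectors by $G_N(\theta)$ and $G(\theta)$. We store parameters with finite precision and iterate
$$
\theta_{j+1}=\big[\theta_j+2\eta\,G_N(\theta_j)\big],\tag{4}
$$
where $[\cdot]$ rounds to the grid of mesh $\eta^2$. The real and latent samples may be redrawn at each step or reused throughout.

**Corollary 1 (Training follows the limiting field).** *Let $\dot\theta=2G(\theta)$, $\theta(0)=\theta_0$, have a solution on $[0,T]$ near which $G$ is Lipschitz. For every small $\eta$, with probability tending to one as $N\to\infty$,*
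$$
\max_{j\le T/\eta}|\theta_j-\theta(j\eta)|\le C_T\,\eta .
$$

## 5. The Loss of a Fully Trained LSGAN

In this section the hypotheses of Theorem 1 hold with $U=\mathcal M$.

### 5.1. The Target Is Not an Equilibrium

At $\alpha=\beta$, formula (3) becomes
$$
V=2q\kappa\,\nabla\log(\beta/\mu).
$$
Unless $\beta\propto\mu$, a perfect generator therefore receives a nonzero force. Any generator whose Jacobian is not orthogonal to this field is moved by it. In contrast, the population optimum $\rho$ is constant at $\alpha=\beta$ and gives no gradient.

To find the loss, let $\tilde\beta$ be the probability density proportional to $\beta\,(\beta/\mu)^{\kappa/(1-\kappa)}$. Since $1+\rho=2q\beta/\gamma$,
$$
V=-(1-\kappa)(1+\rho)\,\nabla\log(\gamma/\tilde\beta).\tag{5}
$$
Up to a positive scalar mobility, this is the negative Wasserstein gradient of
$$
\mathscr C(\alpha)=\mathrm{KL}\big(p\alpha+q\beta\,\big\|\,\tilde\beta\big).
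$$
Define
$$
\alpha^\star=\frac qp\,\beta\,\bigg(\Big(\frac{\beta}{b_\star\mu}\Big)^{\kappa/(1-\kappa)}-1\bigg)_+,\tag{6}
$$
where $b_\star>0$ is the unique constant giving total mass one.

Following Franceschi et al. (2022), we study the non-interacting generator, whose samples follow the field directly:
$$
\partial_t\alpha+\operatorname{div}(2\alpha V)=0.\tag{7}
$$

**Assumption 4 (Connectivity).** The set $\{\beta/\mu>b\}$ is connected for every $b<b_\star$.

This holds whenever $\beta/\mu$ has connected superlevel sets. It also holds for multimodal targets when $\alpha^\star>0$.

**Theorem 2 (Implicit loss and global convergence).** *The density $\alpha^\star$ is the unique minimizer of $\mathscr C$. For every smooth positive initial density, (7) has a global smooth positive solution, along which $\mathscr C$ is non-increasing. Under Assumption 4, this solution converges to $\alpha^\star$ in $L^1$.*

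The quantity $(\beta/\mu)^{-1/d}$ is proportional to the local spacing of the data, measured in the volume $\mu$.

**Corollary 2 (Mode dropping).** *Let $\nu=p=\frac12$. Then $\alpha^\star=0$ wherever $(\beta/\mu)^{-1/d}$ is at least nine times its median under $\beta$.*

*Proof.* Suppose $\beta/\mu\ge B$ on a set of $\beta$-mass at least $\frac12$. Integrating (6) gives $1\ge\frac12\big((B/b_\star)^{1/(2d-1)}-1\big)$. Hence $b_\star\ge3^{1-2d}B>9^{-d}B$. ∎

### 5.2. Convergence from a Finite Dataset

We now realize (7) by an algorithm that sees only samples. Let $\varphi_1,\varphi_2,\dots$ be the non-constant orthonormal Laplace eigenfunctions of $\mathcal M$. Consider a generator that samples from
$$
\alpha_\theta=|\mathcal M|^{-1}+\sum_{l\le J}\theta^l\varphi_l .
$$
Its parameters are the moments $\theta^l=\int\varphi_l\,\alpha_\theta$. We update each moment by its first-order change when the fake samples move along $2\nabla f$. This is (4) with $\psi_i=\nabla\varphi_l(x_i)$ for fake samples. We initialize with the moments of any smooth positive density.

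**Theorem 3 (End-to-end convergence).** *Suppose Assumption 4 holds, and let $\epsilon>0$. Choose successively $T$ large, $J$ large, $\eta$ small and $N$ large. Then, with probability at least $1-\epsilon$, all iterates up to $j=\lfloor T/\eta\rfloor$ are positive densities and*
$$
\|\alpha_{\theta_j}-\alpha^\star\|_{L^1}\le\epsilon .
$$
*The same real dataset may be used at every step.*

## 6. Conclusion

A discriminator that has memorized its training set still gives the generator an informative gradient, but for the wrong objective. For LSGAN in the NTK regime, this objective and its minimizer are explicit, and the minimizer discards the sparse parts of the data.

The analysis concerns the kernel limit with convention (2), and smooth densities on a common manifold. We obtain no rate for the mean in Theorem 1, and global convergence is proved only for the non-interacting generator. Finite widths and the unsmoothed logistic loss remain open.

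## Appendix A. Proofs

We write $\|\cdot\|_t$ for the $H^t(\mathcal M)$ norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. Constants $c,C$ depend neither on $N$ nor on the sample. The symbol $\lesssim$ also hides powers of $\log N$.

We use the following standard facts about scalar pseudodifferential operators (Taylor, 2011, Chapter 7).

- An operator of order $r$ maps $H^t$ to $H^{t-r}$. The commutator of operators of orders $r$ and $r'$ has order $r+r'-1$.
- The kernel of an operator of order $r$ is smooth off the diagonal, and continuous if $r<-d$. Its $j$-th derivatives are $O(|x-y|^{-d-r-j})$ when $d+r+j>0$.
- The inverse of an invertible elliptic classical operator is classical.

Thus $A=K^{-1}$ has order $2s$ and $Ak(\cdot,y)=\delta_y$. The reproducing kernel Hilbert space $\mathcal H$ of $k$ is $H^s$, with equivalent norm $\|u\|_{\mathcal H}^2=\langle Au,u\rangle$. In particular, Gram matrices at distinct points are invertible.

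### A.1. ReLU Kernels

*Proof of Proposition 1.* Let $c_w,c_b>0$ be the weight and bias variances. Write $\Sigma^l_x=\Sigma^l(x,x)$, and define $t_l\in[0,\pi]$ by $\cos t_l=\Sigma^l(x,y)/(\Sigma^l_x\Sigma^l_y)^{1/2}$. The NTK with $L$ hidden layers is $k=k^L$, where $k^0=\Sigma^0=c_w\,x\cdot y/n+c_b$ and
$$
\Sigma^{l+1}=\frac{c_w}2\Sigma^l+c_b+\frac{c_w}{2\pi}(\Sigma^l_x\Sigma^l_y)^{1/2}(\sin t_l-t_l\cos t_l),
$$
$$
k^{l+1}=\frac{c_w}2\Big(1-\frac{t_l}\pi\Big)k^l+\Sigma^{l+1}.
$$

*Angles.* We claim that $0<t_l<\pi$ for $x\ne y$. This is clear for $l=0$. The kernel $\Sigma^{l+1}$ has features $(\sqrt{c_w}\,(Z_x)_+,\sqrt{c_b})$, where $Z$ is a centered Gaussian process with covariance $\Sigma^l$. Two proportional features are equal, because of their last coordinate. Then $(Z_x)_+=(Z_y)_+$ almost surely. By symmetry $Z_x=Z_y$, so $t_l=0$. The claim follows by induction.

*Expansion.* Write $y=x+r\omega$, and let $\mathcal P$ be the class of functions that are smooth in $(x,r,\omega)$ up to $r=0$. We prove by induction that
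$$
\Sigma^l\in a_l\,x\cdot y+b_l+r^3\mathcal P,\qquad a_l,b_l>0.
$$
This expansion gives $1-\cos t_l=r^2P/2$ with $P\in\mathcal P$ and
$$
P|_{r=0}=\mathsf h_l(x;\omega):=\frac{a_l}{\Sigma^l_x}\Big(|\omega|^2-\frac{a_l(x\cdot\omega)^2}{\Sigma^l_x}\Big)>0.
$$
Hence $t_l=2\arcsin(r\sqrt P/2)\in r\mathcal P$. Since $\sin t-t\cos t$ is $t^3$ times a smooth function, the induction closes.

The second recursion now gives $k\in k(x,x)+r\mathcal P$, so $k$ is Lipschitz on $\mathcal M^2$. More precisely,
$$
k(x,x+v)=k(x,x)+\tfrac12v\cdot\nabla[k(x,x)]-\sum_{l<L}c_l(x)\sqrt{\mathsf h_l(x;v)}+O(|v|^2),
$$
where $c_l(x)=\pi^{-1}(c_w/2)^{L-l}k^l(x,x)>0$.

Smoothness in polar coordinates persists in charts of $\mathcal M$. A kernel with such an expansion in homogeneous terms defines a classical operator of order $-d-1$. Its principal symbol is the Fourier transform of the degree-one term on $\xi\neq0$ (Hsiao & Wendland, 2008, Section 7.1). The transform of $-|v|$ is a positive multiple of $|\xi|^{-d-1}$, so a linear change of variables in each summand shows that the symbol is positive. On a centered sphere, $x\cdot v=0$ for tangent $v$, and $c_l$ and $\Sigma^l_x$ are constant. This proves the last assertion.

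*Injectivity.* We have $1-t_l/\pi=\frac12+\frac1\pi\arcsin(\cos t_l)$, and $\arcsin$ has nonnegative Taylor coefficients. The Schur product theorem gives $k^{l+1}\succeq\frac{c_w}4k^l$, hence $k\succeq c\,\Sigma^1$. If $\langle Ku,u\rangle=0$, then $\int(w\cdot x+b)_+u(x)\,dx=0$ for all $w,b$. Differentiating twice in $b$ shows that every one-dimensional projection of the measure $u\,dx$ vanishes. Its Fourier transform is then zero, so $u=0$. ∎

### A.2. Adding One Point

For a finite set $X$, let $\mathcal H_X=\operatorname{span}\{k(\cdot,y):y\in X\}$. Let $I_Xv\in\mathcal H_X$ be the minimum-norm interpolant of data $v$. The *Lagrange function* of $y\in X$ is the interpolant of the indicator of $y$. For $x\notin X$, put
$$
\sigma_X^2(x)=k(x,x)-k(x,X)k(X,X)^{-1}k(X,x),\qquad D_X=\tfrac12\nabla\log\sigma_X^2 .
$$

The Lagrange function $L$ of $x$ in $X\cup\{x\}$ is the conditional covariance with $x$, divided by $\sigma_X^2(x)$. By symmetry of this covariance and (2), $\nabla L(x)=D_X(x)$. Moreover,
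$$
\sigma_X^{-2}(x)=\|L\|_{\mathcal H}^2=\min\{\|u\|_{\mathcal H}^2:u(x)=1,\ u|_X=0\}.\tag{8}
$$
Since $I_{X\cup\{x\}}v=I_Xv+(v(x)-I_Xv(x))L$, we also have
$$
\nabla I_{X\cup\{x\}}v\,(x)=\nabla I_Xv(x)+\big(v(x)-I_Xv(x)\big)D_X(x).\tag{9}
$$

**Lemma 1 (Deterministic bounds).** *Let $r=\operatorname{dist}(x,X)$ and $r_y=\operatorname{dist}(y,X\setminus\{y\})$.*

*(a) $c\,r^{2\nu}\le\sigma_X^2(x)\le C$.*

*(b) $\|I_Xv\|_s^2\le C\|v\|_\infty^2\sum_{y\in X}r_y^{-2\nu}$.*

*(c) If $u\in\mathcal H_{X\cup\{x\}}$, then $|\nabla u(x)|\le Cr^{-1/2}\|u\|_s$ for $\nu=\frac12$, and $|\nabla u(x)|\le C\|u\|_s$ otherwise.*

*Proof.* (a) A bump of height one and radius $r$ has squared $H^s$ norm $O(r^{d-2s})=O(r^{-2\nu})$. Use it in (8).

(b) Interpolate $v$ by bumps $b_y$ of radius $r_y/4$. Their supports are disjoint, and the support of $b_y$ is at distance at least $r_y/2$ from the others. The kernel bound for $A$ gives
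$$
\sum_{y'\ne y}|\langle Ab_y,b_{y'}\rangle|\le Cr_y^d\int_{|z|\ge r_y/2}|z|^{-d-2s}\,dz\le Cr_y^{-2\nu}.
$$
Sum over $y$ and use the minimality of $I_Xv$.

(c) For $\nu>1$ this is Sobolev embedding. Let $\nu=\frac12$ and let $e$ be a unit tangent vector at $x$. Let $\chi$ be a bump supported in $B(x,r)$ and equal to one on $B(x,r/2)$. Set
$$
w=(1-\chi)\,e\cdot\nabla_1k(x,\cdot)+\chi\,e\cdot\nabla_1k(x,x).
$$
For $u=\sum c_yk(\cdot,y)$, we have $e\cdot\nabla u(x)=\sum c_yw(y)=\langle u,w\rangle_{\mathcal H}$. The Lipschitz and kernel bounds give $|\partial^jw(y)|\le C_j(r+|x-y|)^{-j}$. Split $w$ into dyadic pieces at scales $2^lr$, $l\ge0$. Their $H^s$ norms are $O((2^lr)^{-1/2})$, so $\|w\|_s\le Cr^{-1/2}$. ∎

### A.3. Localization

Fix an open set $W$ with $Q\subset W\Subset U$. Fix cutoffs $\chi_0,\chi_1,\chi_2\in C_c^\infty(W)$ such that $\chi_0=1$ near $Q$, and each of the other two equals one near the support of the previous one.

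Let $h=(C_0\log N/N)^{1/d}$. Call a finite set $X$:

- *dense* if every ball of radius $h$ centered in $W$ contains two of its points;
- *good* if, in addition, no ball of radius $h$ contains more than $C_1\log N$ of its points.

Apply Chernoff's bound on a net of balls. For any prescribed $M$ and suitable $C_0,C_1$, a sample of $N$ or $N-1$ points from $\gamma$ is good with probability $1-O(N^{-M})$.

Call $u\in H^s$ *admissible* if it is supported in $W$ and vanishes on $X$, except possibly at one point. If $X$ is dense, the zeros of such a function are $h$-dense in $\mathcal M$. For $s>d/2$ and small $h$, the sampling inequality then states that $\|u\|_0\le Ch^s\|u\|_s$ (Arcangéli et al., 2007; Fuselier & Wright, 2012). By interpolation of norms,
$$
\|u\|_t\le Ch^{s-t}\|u\|_s\qquad(0\le t\le s).\tag{10}
$$

**Lemma 2 (Averaging over the added point).** *If $X$ is good and $u$ is admissible, then*
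$$
\int_Q|D_X|^2\lesssim h^{-2},\qquad \int_Q\big(|\nabla u|^2+u^2|D_X|^2\big)\lesssim h^{2s-2}\|u\|_s^2 .
$$

*Proof.* Let $\bar\nu=\max(1,\nu)$, so that $2\bar\nu<d$. For $x\in Q$, we claim that
$$
|D_X(x)|\le Ch^{-1}(h/r)^{\bar\nu}.
$$
For $\nu=\frac12$, this follows from Lemma 1(a) and (c). For $\nu>1$, the Gagliardo–Nirenberg inequality and (10) give $\|\nabla(\chi_0L)\|_\infty\le Ch^{\nu-1}\|L\|_s\le Ch^{\nu-1}r^{-\nu}$.

The Voronoi cell of $y\in X$ within $Q$ is contained in $B(y,h)$. The integral of $|D_X|^2$ over this cell is therefore at most $Ch^{d-2}$. As $|X|\lesssim h^{-d}$, the first bound follows.

The balls $B(y,h)$ overlap $O(\log N)$ times. Rescaled Sobolev embedding on each of them gives
$$
\sum_{y\in X}h^d\sup_{B(y,h)}u^2\lesssim\|u\|_0^2+h^{2s}\|u\|_s^2 .
$$
With (10), this proves the second bound. ∎

**Lemma 3 (Decay of interpolants).** *Let $X$ be dense.*

*(a) Fix an open set $O\subset W$ and $\chi\in C_c^\infty(O)$. If $u\in\mathcal H_X$ vanishes on $X\cap O$, then $\|\chi u\|_s\le Ch^s\|u\|_s$.*

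*(b) Let $L$ be the Lagrange function of $y\in X\cap\operatorname{supp}\chi_1$. For a multi-index $\lambda\in\mathbb N^n$, put $v_\lambda(x)=(x-y)^\lambda\chi_2(x)L(x)$. Then, for $|\lambda|\le m:=\lceil d/2\rceil$,*
$$
\|v_\lambda\|_s\le Ch^{|\lambda|}\|L\|_s,\qquad \|v_0\|_{\mathcal H}^2=(1+O(h^s))\|L\|_{\mathcal H}^2 .
$$

*Proof.* (a) The distribution $Au$ is a combination of Dirac masses on $X$, and $v=\chi u$ vanishes on $X$. Hence $\|v\|_{\mathcal H}^2=\langle[A,\chi]u,v\rangle$. Take $\chi'\in C_c^\infty(O)$ equal to one near $\operatorname{supp}\chi$. The commutator has order $2s-1$, and $[A,\chi](1-\chi')$ is smoothing. Thus
$$
\|v\|_s^2\le C\|\chi'u\|_{s-1}\|v\|_s+C\|u\|_s\|v\|_0 .
$$
By (10), $\|\chi u\|_s\le Ch\|\chi'u\|_s+Ch^s\|u\|_s$. Iterate this $\lceil s\rceil$ times with nested cutoffs.

(b) Take $\chi'\in C_c^\infty(W\setminus\operatorname{supp}\chi_1)$ equal to one near $\operatorname{supp}\nabla\chi_2$. By (a), $\|\chi'L\|_s\le Ch^s\|L\|_s$. The operator $[A,\chi_2](1-\chi')$ is smoothing. Therefore, for every admissible $v$,
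$$
|\langle Av_0,v\rangle-\langle AL,\chi_2v\rangle|=|\langle[A,\chi_2]L,v\rangle|\le Ch^s\|L\|_s\|v\|_s .\tag{11}
$$
Taking $v=v_0$ proves the second claim, since $\chi_2v_0=L$ on $X$.

For the first claim, let $A_\lambda$ be obtained from $A$ by applying $\lambda_j$ times the commutator $[x^j,\cdot]$ with each ambient coordinate. It has order $2s-|\lambda|$ and does not depend on $y$. The binomial formula for commutators gives
$$
Av_\lambda=(x-y)^\lambda Av_0-\sum_{0\ne\lambda'\le\lambda}\binom\lambda{\lambda'}A_{\lambda'}v_{\lambda-\lambda'} .
$$
For $\lambda\neq0$, pair this identity with $v_\lambda$, which vanishes on all of $X$. Use (11) for the first term. For the others use (10), which applies because $m\le s$. We obtain
$$
\|v_\lambda\|_s\le Ch^s\|L\|_s+C\sum_{0\ne\lambda'\le\lambda}h^{|\lambda'|}\|v_{\lambda-\lambda'}\|_s .
$$
Induction on $|\lambda|$ concludes. ∎

### A.4. The Self-Interaction Term

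**Lemma 4 (Conditional variance).** *The function $\mu$ is well defined, smooth and positive. If $X$ consists of $N-1$ independent points from $\gamma$, then, uniformly in $x\in Q$,*
$$
\mathbb E\log\sigma_X^2(x)=-2\kappa\log\frac{N\gamma(x)}{\mu(x)}+o(1).
$$

*Proof.*

*Existence of $\mu$.* The quantity $\mathrm{cap}_R$ is non-increasing in $R$. For $R\ge1$, a bump bounds it by $C\min(1,\operatorname{dist}(0,\Pi))^{-2\nu}$.

For a lower bound, we use the sampling inequality on the unit ball. There is $\delta_0>0$ such that $\|u\|_\infty\le C|u|_{H^s}$ whenever the zeros of $u$ are $\delta_0$-dense, where $|\cdot|_{H^s}$ is the top-order seminorm (Arcangéli et al., 2007). Let $t$ be the first positive integer for which $\Pi\cap B_t$ is $\delta_0t$-dense in $B_t$. It has exponential tails, and rescaling gives $\mathrm{cap}_R\ge ct^{-2\nu}$. Thus $\log\mathrm{cap}_R$ is bounded in $L^2$, uniformly in $R\ge1$ and $x$, and its mean converges.

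*Smoothness of $\mu$.* In a local orthonormal frame, the forms $E_x$ act on a fixed space of functions, supported in $\bar B_R$ and vanishing on $\Pi$. On this space, $1/\mathrm{cap}_R(x)$ is the inverse form $E_x^{-1}$ evaluated on the functional $u\mapsto u(0)$.

Since $a$ is smooth, positive and homogeneous, $|\partial_x^\lambda E_x(u)|\le C_\lambda E_x(u)$. Differentiating the inverse gives $|\partial_x^\lambda\,\mathrm{cap}_R^{-1}|\le C'_\lambda\,\mathrm{cap}_R^{-1}$. Hence every derivative of $\log\mathrm{cap}_R$ is bounded independently of $R$ and $\Pi$. The limit in Definition 1 is therefore uniform and smooth.

*Reduction to a small ball.* Put $\varepsilon=(N\gamma(x))^{-1/d}$ and $R=N^{1/(2d(d+1))}$, so that $h\ll\varepsilon R\ll1$. Let $B$ be the closed geodesic ball of radius $\varepsilon R$ about $x$. Suppose $X$ is dense. We claim that restricting (8) to functions supported in $B$ changes the minimum by a factor $1+o(1)$.

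Apply Lemma 3(b) to the point $x$ of $X\cup\{x\}$. Let $\zeta$ be a bump supported in $B$ and equal to one on the ball of half the radius. Write
$$
1-\zeta(z)=\sum_j\zeta_j(z)\,(z-x)^j,\qquad \zeta_j(z)=(1-\zeta(z))\,\frac{(z-x)^j}{|z-x|^2},
$$
where $j$ indexes ambient coordinates. Then $|\partial^l\zeta_j|\le C_l(\varepsilon R)^{-1-l}$. The Leibniz rule, with interpolation for non-integer $s$, and (10) give
$$
\|(1-\zeta)v_0\|_s\le\frac C{\varepsilon R}\sum_{|\lambda|=1}\big(\|v_\lambda\|_s+(\varepsilon R)^{-s}\|v_\lambda\|_0\big)\le\frac{Ch}{\varepsilon R}\|L\|_s .
$$
So $\zeta v_0$ is feasible in (8) and has norm $(1+o(1))\|L\|_{\mathcal H}$. This proves the claim.

*Freezing the symbol.* Work in normal coordinates at $x$. Given $\delta>0$, the principal symbol of the form $\langle Au,u\rangle$ lies between $(1\pm\delta/2)\,a(x,\xi)$ on a small fixed ball. Gårding's inequality gives, for $u$ supported in that ball,
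$$
\big|\|u\|_{\mathcal H}^2-E_x(u)\big|\le\delta E_x(u)+C_\delta\|u\|_0^2 .
$$
If $u$ is supported in $B$, Poincaré's inequality gives $\|u\|_0^2\le C(\varepsilon R)^{2s}E_x(u)$. With $u_\varepsilon(z)=u(\exp_x\varepsilon z)$, we conclude that
$$
\|u\|_{\mathcal H}^2=(1+o(1))\,\varepsilon^{-2\nu}E_x(u_\varepsilon).
$$
This is uniform in $u$, and in $x$ by compactness.

*Poisson approximation.* The rescaled points of $X\cap B$ form a binomial process of intensity $1+O(\varepsilon R)$ on $B_R$. Its total variation distance to $\Pi\cap B_R$ is
$$
O\big(\varepsilon R^{d+1}+(\varepsilon R)^d\big)=O(N^{-1/(2d)}).
$$
Couple the two processes. Outside an event of this probability, the previous steps give
$$
\log\sigma_X^2(x)=2\nu\log\varepsilon-\log\mathrm{cap}_R(x)+o(1),
$$
with a deterministic bound on the error. Both sides have $L^2$ norm $O(\log N)$, by Lemma 1(a) and the first step. The exceptional event thus contributes $o(1)$ by Cauchy–Schwarz. Take expectations. ∎

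From now on, $X$ is the sample and $X^i=X\setminus\{x_i\}$. Let $L_j$ be the Lagrange function of $x_j$ in $X$, and let $D_{ij}=\nabla L_j(x_i)$. In particular, $D_{ii}=D_{X^i}(x_i)$.

**Lemma 5 (Self-interaction).** *Let $\phi$ be a smooth vector field supported in $Q$, and let $S=\sum_i\phi(x_i)\cdot D_{ii}$. Then $|S|\le CN$, $\operatorname{Var}S\le CN$, and*
$$
\frac{\mathbb ES}N\to-\kappa\int\gamma\,\phi\cdot\nabla\log(\gamma/\mu).
$$

*Proof.* We have $\det k(X,X)=\sigma_{X^i}^2(x_i)\det k(X^i,X^i)$. Hence $2S$ is the derivative of $\log\det k(X,X)$ when all points follow the flow of $\phi$:
$$
2S=\operatorname{tr}\big(k(X,X)^{-1}\dot k(X,X)\big),
$$
where $\dot k(x,y)$ is the derivative of $k$ when both arguments follow this flow.

Off the diagonal, $\dot k$ is the kernel of
$$
\dot K=[\phi\cdot\nabla,K]-K\operatorname{div}\phi .
$$
This operator has order $-2s$, so its kernel is continuous. Integrating along the flow and letting $y\to x$ identifies it with $\dot k$ on the diagonal as well.

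The operator $\mathsf B=\dot KA$ is bounded on $\mathcal H$, and $\dot k(x,y)=\langle\mathsf Bk(\cdot,y),k(\cdot,x)\rangle_{\mathcal H}$. Therefore $2S=\operatorname{tr}(P_X\mathsf B)$, where $P_X$ is the orthogonal projection onto $\mathcal H_X$. Adding one point adds a rank-one projection to $P_X$, which changes the trace by at most $\|\mathsf B\|$. This gives $|S|\le CN$ and, by the Efron–Stein inequality, the variance bound.

By Lemma 1, $\log\sigma^2_{X^1}$ has logarithmic singularities and a gradient bounded by $Cr^{-\bar\nu}$, which is integrable. We may thus integrate by parts in $x_1$:
$$
\frac{\mathbb ES}N=-\frac12\int\operatorname{div}(\gamma\phi)\;\mathbb E\log\sigma_{X^1}^2 .
$$
Apply Lemma 4. The term in $\log N$ integrates to zero, and a second integration by parts gives the limit. ∎

### A.5. Proof of Theorem 1

Let $\mathcal G$ be the event that $X$ and all the $X^i$ are good. It depends only on the positions. The distances $r_i=\operatorname{dist}(x_i,X^i)$ satisfy $\mathbb P(r_i\le r)\le CNr^d$. Hence
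$$
\mathbb E\,r_i^{-t}\le C_tN^{t/d}\qquad(0<t<d).\tag{12}
$$

Lemma 1 gives $|D_{ij}|\le C(r_i^{-\bar\nu}+r_j^{-\bar\nu})$. Since $2\bar\nu<d$, some moment of $G_N$ of order greater than two is polynomially bounded in $N$. Choosing $M$ large, Hölder's inequality gives $\mathbb E[(1+G_N^2)1_{\mathcal G^c}]=O(1/N)$. It suffices to work on $\mathcal G$.

Split the labels as
$$
\ell_j=(\chi_1\rho)(x_j)+(1-\chi_1(x_j))\,\ell_j+\xi_j,\qquad \xi_j=\chi_1(x_j)\big(\ell_j-\rho(x_j)\big).
$$
Let $f=f_1+f_2+f_3$ be the corresponding interpolants.

**Step 1: the signal.** Let $u=\chi_0\big(I_{X^i}(\chi_1\rho)-\chi_1\rho\big)$. This function is admissible for $X^i$ and independent of $x_i$. It satisfies $\|u\|_s\le C$, because interpolation is an orthogonal projection in $\mathcal H$. For $x_i\in Q$, (9) gives
$$
\nabla f_1(x_i)-\nabla\rho(x_i)=\nabla u(x_i)-u(x_i)D_{X^i}(x_i).
$$
Bound $1_{\mathcal G}$ by the indicator that $X^i$ is good, and integrate over $x_i$ using Lemma 2:
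$$
\mathbb E\big[1_{\mathcal G}1_Q(x_i)\,|\nabla f_1(x_i)-\nabla\rho(x_i)|^2\big]\lesssim h^{2s-2}\le h^{d-2}.
$$

**Step 2: distant labels.** Take $u=\chi_0I_{X^i}((1-\chi_1)\ell)$. For $x_i\in Q$, (9) gives $\nabla f_2(x_i)=\nabla u(x_i)-u(x_i)D_{X^i}(x_i)$. Apply Lemma 3(a) on the interior of $\{\chi_1=1\}$, then Lemma 1(b) and (12):
$$
\mathbb E\big[1_{X^i\text{ good}}\,\|u\|_s^2\big]\le Ch^{2s}N^{1+2\nu/d}\lesssim1 .
$$
Lemma 2 now yields $\mathbb E[1_{\mathcal G}1_Q(x_i)|\nabla f_2(x_i)|^2]\lesssim h^{d-2}$.

**Step 3: label noise.** Let $\phi=(1+\rho)\,p\alpha\bar\psi/\gamma$. Since $\psi_i$ vanishes on real samples, $\mathbb E[\xi_i\psi_i\mid x_i]=-\phi(x_i)$. With $S$ as in Lemma 5,
$$
\sum_i\psi_i\cdot\nabla f_3(x_i)=-S+Z,
$$
$$
Z=\sum_i\big(\xi_i\psi_i+\phi(x_i)\big)\cdot D_{ii}+\sum_{i\ne j}\xi_j\,\psi_i\cdot D_{ij}.
$$
Only indices with $x_i\in Q$ and $x_j\in\operatorname{supp}\chi_1$ contribute. We impose these restrictions for the rest of this step.

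Condition on the positions. The pairs $(\xi_i,\psi_i)$ are then bounded and independent, and the $\xi_i$ are centered. In the second sum, split $\psi_i$ into its mean and its centered part. This expresses $Z$ as two sums of independent centered variables and one degenerate quadratic form. Their variances give
$$
\mathbb E[Z^2\mid X]\le C\sum_j\Big(\sum_i|D_{ij}|\Big)^2 .
$$

Let $\omega_{ij}=1+(|x_i-x_j|/h)^{2m}$. On $\mathcal G$, a ball of radius $2^lh$ contains $\lesssim2^{ld}$ points. As $2m\ge d$, we get $\sum_i\omega_{ij}^{-1}\lesssim1$. By Cauchy–Schwarz,
$$
\mathbb E[1_{\mathcal G}Z^2]\lesssim\sum_{i,j}\mathbb E\big[1_{\mathcal G}\,\omega_{ij}|D_{ij}|^2\big].
$$
Each diagonal term is $\lesssim h^{-2}$ by Lemma 2.

For $i\ne j$, let $L$ be the Lagrange function of $x_j$ in $X^i$, and let $v_\lambda$ be as in Lemma 3(b). By (9) and the product rule,
$$
|(x_i-x_j)^\lambda D_{ij}|\le|\nabla v_\lambda(x_i)|+|v_\lambda(x_i)D_{X^i}(x_i)|+C\sum_{|\lambda'|=|\lambda|-1}|v_{\lambda'}(x_i)| .
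$$
Suppose $X^i$ is good, and integrate the square over $x_i\in Q$. Lemmas 2 and 3(b), together with (10), bound the result by $\lesssim h^{2s-2+2|\lambda|}\|L\|_s^2$. Use this for $|\lambda|\in\{0,m\}$. Lemma 1(a) and (12) then give
$$
\mathbb E\big[1_{\mathcal G}\,\omega_{ij}|D_{ij}|^2\big]\lesssim h^{2s-2}N^{2\nu/d}\lesssim h^{d-2}.
$$
Summing over $i$ and $j$, we obtain $\mathbb E[1_{\mathcal G}Z^2]/N^2\lesssim N^{2/d-1}$.

**Conclusion.** Since $h^{d-2}\lesssim N^{2/d-1}$, the three steps show that
$$
G_N=\frac1{pN}\sum_i\psi_i\cdot\nabla\rho(x_i)-\frac S{pN}+\mathcal R_N,\qquad\mathbb E\,\mathcal R_N^2\lesssim N^{2/d-1}.
$$
The first term is an average of bounded i.i.d. variables, with mean $\int\alpha\bar\psi\cdot\nabla\rho$. By Lemma 5, the second has variance $O(1/N)$, and its mean tends to $\kappa\int\alpha(1+\rho)\,\bar\psi\cdot\nabla\log(\gamma/\mu)$. This proves the theorem. ∎

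*Proof of Remark 1.* Condition on $x_1$ being the only fake sample and on the other points, with $(\alpha\bar\psi)(x_2)\ne0$. Such configurations have positive probability. As $x_1\to x_2$, (9) gives $\nabla f(x_1)=O(1)-(2+o(1))D_{X^1}(x_1)$.

By Lemma 1(a), which holds in every dimension, and the Lipschitz property of $k$,
$$
\log\sigma^2_{X^1}(x)=\log|x-x_2|+O(1)
$$
near $x_2$. If $d=1$, this function is unbounded, so its derivative is not square integrable.

If $d=2$, follow a flow line of $\bar\psi$ that passes at small distance $t$ from $x_2$. Along it, $\log\sigma^2_{X^1}$ increases by at least one within time $Ct$. The integral of $|\bar\psi\cdot D_{X^1}|^2$ along this line is thus at least $c/t$, which is not integrable in $t$. In both cases, Jensen's inequality gives $\mathbb E\,G_N^2=\infty$. ∎

### A.6. Dynamics of the Generator

*Proof of Corollary 1.* For fixed $\eta$, there are finitely many steps, and finitely many grid points in a compact neighborhood of the trajectory. By Theorem 1 and a union bound, with probability tending to one, $|G_N-G|\le\eta$ at all these points and at $\theta_0$, for the batch of every step. No independence between batches is needed. On this event, (4) is Euler's method with local error $O(\eta^2)$. The discrete Grönwall inequality concludes. ∎

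*Proof of Theorem 2.* Put
$$
u=\gamma/\tilde\beta,\qquad \underline u=q\beta/\tilde\beta,\qquad z=u-\underline u=p\alpha/\tilde\beta .
$$
The density $\alpha^\star$ corresponds to $u^\star=\max(c_\star,\underline u)$ for a constant $c_\star>0$. Assumption 4 says that $\{\underline u<c\}$ is connected for every $c>c_\star$.

*Minimality.* Let $\gamma^\star=\tilde\beta u^\star$. Since $\log(u^\star/c_\star)$ is nonnegative and vanishes where $\alpha^\star>0$,
$$
\mathscr C(\alpha)-\mathscr C(\alpha^\star)=\mathrm{KL}(\gamma\|\gamma^\star)+p\int\alpha\log\frac{u^\star}{c_\star}\ \ge\ \frac{p^2}2\|\alpha-\alpha^\star\|_{L^1}^2,\tag{13}
$$
by Pinsker's inequality.

*Global existence.* By (5), equation (7) reads
$$
\tilde\beta\,\partial_tu=\operatorname{div}\big(z\,\mathsf m(x,z)\nabla u\big),\qquad \mathsf m=\frac{4(1-\kappa)\,\tilde\beta\,\underline u}{(\underline u+z)^2}.
$$
It is parabolic while $z>0$, and the maximum principle gives $u\le\max u_0$. At a spatial minimum of $z$, we have $\nabla z=0$ and $\Delta z\ge0$, so $\partial_tz\ge-Cz$. Thus $ce^{-Ct}\le z\le C$.

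A bounded solution of a uniformly parabolic scalar equation of this divergence form remains smooth and can be continued (Taylor, 2011, Chapter 15, Section 9). The solution is therefore global.

*Convergence.* Integration by parts gives
$$
\frac d{dt}\mathscr C=-\int\frac{z\,\mathsf m}u|\nabla u|^2\le-c\int z|\nabla u|^2 .
$$
Hence $\int z|\nabla u|^2\to0$ along a sequence $t_j\to\infty$. Along this sequence, $z^{3/2}$ is bounded in $H^1$. After extraction, $u_{t_j}$ converges boundedly and almost everywhere to some $u_\infty\ge\underline u$ with $\int\tilde\beta u_\infty=1$.

Fix $c>c_\star$. On compact subsets of $\{\underline u<c\}$, the function $z$ is bounded below wherever $u>c$. So $\nabla(u_{t_j}-c)_+\to0$ in $L^2_{\rm loc}$ there. By connectivity, $(u_\infty-c)_+$ is constant on $\{\underline u<c\}$.

Suppose $u_\infty\ne u^\star$. As the masses agree, $u_\infty>u^\star$ on a set of positive measure. Then $\{\underline u<c<u_\infty\}$ has positive measure for some rational $c>c_\star$. For this $c$ the constant above is positive, so $u_\infty\ge\max(c,\underline u)$ almost everywhere. This forces $\int\tilde\beta u_\infty>1$, a contradiction.

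Hence $\mathscr C(\alpha_{t_j})\to\mathscr C(\alpha^\star)$. Monotonicity of $\mathscr C$ and (13) give convergence of the whole trajectory. ∎

*Proof of Theorem 3.* By Theorem 2, $\|\alpha_T-\alpha^\star\|_{L^1}\le\epsilon/2$ for large $T$. Write (7) as $\partial_t\alpha=\operatorname{div}F[\alpha]$, where
$$
F[\alpha]=F_1(x,\alpha)\nabla\alpha+F_0(x,\alpha).
$$
The coefficients are smooth, and $F_1>0$ for $\alpha>0$. Let $P_J$ be the orthogonal projection onto $\operatorname{span}\{1,\varphi_1,\dots,\varphi_J\}$. The equation $\dot\theta=2G(\theta)$ is the Galerkin system
$$
\partial_t\alpha^J=P_J\operatorname{div}F[\alpha^J],\qquad\alpha^J_0=P_J\alpha_0 .
$$

Fix an integer $r>d/2+1$ and use the norm $\|(1-\Delta)^{r/2}\cdot\|_0$, for which $P_J$ is orthogonal. Let $w=\alpha^J-\alpha$ and $e=\alpha^J-P_J\alpha$. As $J\to\infty$, $w-e\to0$ in every Sobolev norm, uniformly on $[0,T]$.

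Fix a small $\delta>0$. While $\|w\|_r\le\delta$, the density $\alpha^J$ is positive, and the algebra property of $H^r$ gives
$$
\big\|F[\alpha^J]-F[\alpha]-F_1(x,\alpha)\nabla w\big\|_r\le C\delta\|w\|_{r+1}+C\|w\|_r .
$$
Gårding's and Young's inequalities then yield
$$
\frac d{dt}\|e\|_r^2\le-(c-C\delta)\|e\|_{r+1}^2+C\|e\|_r^2+o_J(1).
$$
Choose $\delta<c/C$. Since $e(0)=0$, Grönwall's inequality shows that, for large $J$, the bound $\|w\|_r\le\delta$ persists on $[0,T]$, and that $\alpha^J\to\alpha$ uniformly.

Fix such a $J$. The map $G$ is smooth near the resulting trajectory of positive densities, so Corollary 1 applies. Choosing $\eta$ small and then $N$ large completes the proof. ∎
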